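# Distributed inference for a common extreme value index on heterogeneous machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data sources may share an extreme value index $\gamma$ while differing in location, scale and endpoint. We determine the minimax rate, up to subpolynomial factors, for estimating a common $\gamma\in\mathbb R$ from $m=n^a$ machines with $n$ observations each. Let $\rho<0$ be the second order parameter. For $\gamma\ge0$, heterogeneity does not affect the rate. For $\gamma<0$, the rate of a homogeneous sample persists up to $m=\max(n^{\rho/\gamma},n^{-2\rho})$ and no further. If $-1/2<\gamma<0$, a plateau follows, on which polynomially more machines do not improve the exponent. Afterwards the rate improves again, through close pairs of observations. Below the critical number of machines, a plain average of local statistics reproduces the maximum likelihood estimator of an oracle that knows all locations and scales. This holds even when there are far fewer exceedances than machines.

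## 1 Introduction

Extreme events are rare at any one insurer or weather station, so tail analysis often combines many sources. These sources seldom have the same distribution. A common compromise, familiar from regional frequency analysis (Hosking and Wallis, 1997), is to assume that they share a shape parameter.

Chen, Li and Zhou (2021) study divide and conquer estimation of $\gamma\in\mathbb R$ for identically distributed machines. They prove an oracle property: averages of local maximum likelihood estimators (MLE), or of probability weighted moment (PWM) estimators, are asymptotically equivalent to their pooled versions. Their conditions require more exceedances per machine than there are machines. They close by suggesting that machines may share only some features, such as $\gamma$, and they sketch the case of proportional heavy tails.

That case is treated by Chen, Li and Zhou (2022a,b), and Daouia, Padoan and Stupfler (2024) develop optimally weighted pooling of Hill estimators. These results require $\gamma>0$ and use at least one exceedance from every machine. Einmahl and He (2023) and He and Einmahl (2024) allow much broader heterogeneity, but estimate the index of the average distribution.

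For $\gamma<0$, proportional tails force a common endpoint. This paper therefore asks: **how well can $\gamma$ be estimated if it is the only parameter that the machines share?** This is an incidental parameter problem in the sense of Neyman and Scott (1948). We find the minimax exponent for every real $\gamma$ and every polynomial number of machines. The lower bounds apply to estimators that see all the data. The upper bounds need at most two numbers from each machine.

The first challenge is that the optimal threshold may lie far above a typical local maximum. Errors in the local parameters must then be removed to high order. Such corrections are known in other models (Robins et al., 2008; Mackey et al., 2018; Bonhomme et al., 2024). Here, a product of counts at the optimal threshold would have far too large a variance. We combine counts at many thresholds and truncate their products as in Smolyak (1963) and Robins et al. (2008).

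The second challenge is that, for short tails, a machine may be unable to locate the optimal threshold at all. We then use a power spectrum, which is unaffected by shifts. This idea is borrowed from multi-reference alignment (Bandeira et al., 2020). A chi-square bound for mixtures shows that the resulting exponent is optimal.

Section 2 gives the minimax rate and Section 3 the estimators. Section 4 applies the results to the oracle property, and Section 5 discusses limitations. The proofs of the theorems are in the Supplementary Material below.

Throughout, $x_+=\max(x,0)$. We write $x\lesssim y$, or $x=\tilde O(y)$, if $|x|\le C(\log n)^Cy$. Constants are uniform over the distributions considered and over $\gamma$ in compact sets.

## 2 Minimax Rate for a Common Index

Let $Q_\gamma(y)=\int_0^ye^{\gamma s}ds$, the generalized Pareto quantile at tail probability $e^{-y}$. Fix $\beta>0$, $C_0>0$ and an integer $R\ge1$. Let $\mathcal F(\gamma)$ consist of the distribution functions $F$ such that, for some $\mu\in\mathbb R$ and $\sigma>0$,
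$$
1-F\{\mu+\sigma Q_\gamma(y)\}=e^{-y}\{1+B(y)\},\qquad |B^{(r)}(y)|\le C_0e^{-\beta y}\quad(y\ge1,\ 0\le r\le R).\tag{1}
$$
Thus $\beta$ plays the role of $-\rho$. Put $N=nm$. We consider the following conditions as $n\to\infty$.

- **(C1)** All observations are independent. Machine $j$ holds $n$ observations from some $F_j\in\mathcal F(\gamma)$, with unknown $\mu_j,\sigma_j,B_j$ that may depend on $n$.
- **(C2)** $\log m/\log n\to a\in[0,\infty)$.
- **(C3)** $R>1+a(1+1/\beta)$.

**Remark 1.** For one homogeneous sample, the classical optimal rate in classes of this type is $N^{-\beta/(1+2\beta)}$ (Hall and Welsh, 1984; Drees, 1998). Condition (C3) is used only for the upper bound in the third regime below.

Call $\lambda$ *attainable at* $\gamma_0$ if some sequence of estimators satisfies $P(|\hat\gamma-\gamma|>n^{-\lambda})\to0$, uniformly over $\gamma$ in some neighbourhood of $\gamma_0$ and over $F_1,\dots,F_m\in\mathcal F(\gamma)$. Define the following functions of $\gamma$:
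$$
g=(-\gamma)_+,\qquad a_1=\frac{\beta}{\min(g,1/2)},\qquad b_1=\frac{1+a_1}{1+2\beta},\qquad a_2=a_1+b_1-1,
$$
where $a_1=\infty$ for $\gamma\ge0$.

**Theorem 1.** *Under (C1)–(C3), the supremum of the exponents attainable at $\gamma$ is $\beta b^*$, where*
$$
b^*=\begin{cases}
\dfrac{1+a}{1+2\beta},&a\le a_1,\\[2mm]
b_1,&a_1\le a\le a_2,\\[1mm]
b_1+\dfrac{a-a_2}{2+2\beta+(2-g)_+},&a\ge a_2.
\end{cases}
$$

**Remark 2.** The plateau has positive length exactly when $-1/2<\gamma<0$. For example, let $\gamma=-1/4$ and $\beta=1$. The rate is $N^{-1/3}$ up to $m=n^4$. It then stays at $n^{-5/3}$, up to subpolynomial factors, until $m=n^{14/3}$.

**Remark 3.** A single machine can locate its endpoint to within about $n^{-gb_1}$. The optimal threshold for the pooled data lies at distance $N^{-g/(1+2\beta)}$ from the endpoint. These two distances agree at $a=a_1$.

The lower bound beyond $a_1$ rests on the following inequality for one machine.

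**Proposition 1.** *Let $\gamma<0$ and $b_1<b'<b$. If $\gamma\le-2$, let $b'$ be sufficiently close to $b$. There are $\gamma_n$ with $\gamma_n-\gamma\asymp n^{-\beta b}/\log n$, and mixtures $P_0$ and $P_1$ of laws $F^{\otimes n}$ over $\mathcal F(\gamma)$ and $\mathcal F(\gamma_n)$ respectively, such that*
$$
\chi^2(P_1,P_0)\lesssim n^{-2\beta b-2(b-1)-(2-g)(b-b')}.
$$

## 3 Distributed Estimators

Both estimators start from a local pilot fit of the type proposed by Pickands (1975). Each machine reserves a block of $n'=\lfloor n/\log n\rfloor$ observations. Given a level $p_0$, let $v_i$ be the $\lceil n'p_0e^{-i}\rceil$th largest of them, for $i=0,1,2$. Set
$$
\tilde\gamma=\log\frac{v_2-v_1}{v_1-v_0},\qquad\tilde\sigma=\frac{v_1-v_0}{Q_{\tilde\gamma}(1)},\qquad u(y)=v_0+\tilde\sigma Q_{\tilde\gamma}(y).\tag{2}
$$
Any statistic that is undefined is set to zero.

### 3.1 Below the critical number of machines

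Let $K\asymp N^{2\beta/(1+2\beta)}$ and $p=K/N$. Put
$$
\phi_\gamma(s)=\Big(1,\ Q_{-\gamma}(s),\ \int_0^sQ_{-\gamma}(t)\,dt\Big).
$$
A family $(w_\gamma)$ of signed measures on $[0,\infty)$, indexed by an open interval, is *admissible* if:

- $\int\phi_\gamma\,dw_\gamma=(0,0,1)$, and the integral converges absolutely and locally uniformly in $\gamma$;
- $\gamma\mapsto w_\gamma$ is continuous for the norm $\|w\|=\int e^{s/2}|w|(ds)<\infty$.

The matrix $(\phi_\gamma(i))_{i=0,1,2}$ is invertible by Rolle's theorem. Indeed, the derivative of a nonconstant combination of the components is $e^{-\gamma s}\{c_1+c_2Q_\gamma(s)\}$, which has at most one zero. Hence there is an admissible family, indexed by $\mathbb R$, that is supported on $\{0,1,2\}$.

Let $\bar F_n^{(j)}$ be the empirical survival function on machine $j$, and define
$$
S^{(j)}=\int\Big[p^{-1}e^s\bar F^{(j)}_n\{\mu_j+\sigma_jQ_\gamma(s-\log p)\}-1\Big]w_\gamma(ds).
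$$
This is a linear functional of the local tail empirical process. It depends on the unknown parameters.

**Theorem 2.** *Assume (C1) and (C2). Let $(w_\gamma)$ be admissible on a neighbourhood of a compact interval $I$, and let $a<a_1(\min I)$. There is a location and scale invariant statistic $T$ of $n$ observations whose average $\hat\gamma^D$ over the machines satisfies*
$$
\hat\gamma^D-\gamma=\frac1m\sum_{j=1}^mS^{(j)}+o_P(K^{-1/2})=O_P(K^{-1/2}),
$$
*uniformly over $\gamma\in I$ and $F_1,\dots,F_m\in\mathcal F(\gamma)$.*

**Remark 4.** The statistic $T$ is constructed in Section S2. The proof uses only the case $r=0$ of (1) and the following consequence of the case $r=1$, uniformly in $j$:
$$
e^{\beta y}|B_j(y')-B_j(y)|\to0\quad\text{as }y\to\infty,\ y'-y\to0.\tag{3}
$$

### 3.2 Beyond the plateau

Let $\gamma<0$, choose $0<b'<b_1<b$, and compute (2) with $p_0=n^{-1/(1+2\beta)}$. Each machine defines a bandwidth and a window width by
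$$
h=\frac{\tilde\sigma}{|\tilde\gamma|}\Big(\frac{n^{-b}}{p_0}\Big)^{|\tilde\gamma|},\qquad W=\frac{\tilde\sigma}{|\tilde\gamma|}\Big(\frac{n^{-b'}}{p_0}\Big)^{|\tilde\gamma|}.
$$
Its endpoint estimate $\tilde x$ is the maximum of the pilot block if $b'<1$, and $u(\infty)$ otherwise.

Let $\omega$ be smooth, with $1_{[-1,1]}\le\omega\le1_{[-2,2]}$. Let $\mathcal K(x)=\int e^{i\xi x}\hat{\mathcal K}(\xi)d\xi$, where $\hat{\mathcal K}\ge0$ is smooth, even, nonzero and supported in $1\le|\xi|\le2$. The machine takes two further disjoint blocks $\mathcal B_1,\mathcal B_2$ of size $n'$ and computes
$$
Z(t)=\frac1{n'^2}\sum_{X\in\mathcal B_1}\sum_{X'\in\mathcal B_2}\omega\Big(\frac{X-\tilde x}W\Big)\,\omega\Big(\frac{X'-\tilde x}W\Big)\,\mathcal K\Big(\frac{X-X'}{th}\Big),\qquad t\in\{1,e\}.
$$
The central machine returns
$$
\hat\gamma^{P}=-2\Big/\log\frac{\sum_jZ^{(j)}(e)}{\sum_jZ^{(j)}(1)}.
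$$

**Theorem 3.** *Assume (C1)–(C3). Let $\gamma_0<0$, and suppose that $a>a_2$ and $b_1<b<b^*$ at $\gamma_0$. If $b'<b_1(\gamma_0)$ is sufficiently close to $b_1(\gamma_0)$, then $\hat\gamma^P-\gamma=O_P(n^{-\beta b})$, uniformly over $\gamma$ near $\gamma_0$ and $F_1,\dots,F_m\in\mathcal F(\gamma)$.*

## 4 Application

### 4.1 The MLE and the PWM estimator

Let $F_j(x)=F\{(x-c_j)/s_j\}$, with arbitrary $c_j\in\mathbb R$ and $s_j>0$. Suppose that $F$ satisfies the usual second order condition, equation (2) of Chen, Li and Zhou (2021), with auxiliary function $A$. An oracle that knows all $c_j,s_j$ standardizes the data and pools them. It then computes $\hat\gamma^{Oracle}$ from the top $K$ observations.

**Corollary 1.** *Assume (C2), $\rho<0$, $\gamma+\rho\ne0$, $A(t)=O(t^{-\beta})$ and $a<a_1$. For the MLE with $\gamma>-1/2$, and for the PWM estimator with $\gamma<1/2$, there is an admissible family such that*
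$$
\sqrt K(\hat\gamma^D-\hat\gamma^{Oracle})=o_P(1).
$$

*Proof.* Use the normalizing functions $a_0,b_0,A_0$ of de Haan and Ferreira (2006, Corollaries 2.3.5 and 2.3.7). In the present case, $a_0(t)=\sigma t^\gamma$ and $b_0(t)=\mu+\sigma Q_\gamma(\log t)$ for some $\mu,\sigma$. The tail quantile function satisfies $U-b_0\sim a_0A_0/(\gamma+\rho)$. Inversion gives $B(y)\sim A_0(e^y)/(\gamma+\rho)$. Since $|A_0|$ is regularly varying, the conditions in Remark 4 hold.

For the MLE and the PWM estimator respectively, put
$$
\ell_\gamma(z)=\frac{(1+\gamma)^2}{\gamma}\{z^\gamma-(1+2\gamma)z^{2\gamma}\},\qquad\ell_\gamma(z)=(1-\gamma)(2-\gamma)\{1-\gamma-2(2-\gamma)z\},
$$
with the first extended by continuity at $\gamma=0$. Define $w_\gamma$ by
$$
\int\xi\,dw_\gamma=\int_0^1\ell_\gamma(z)\{z^{-\gamma}\xi(-\log z)-\xi(0)\}dz.
$$
Admissibility follows from the identities $e^{\gamma s}\phi_\gamma(s)=(1+\gamma Q_\gamma,Q_\gamma,\partial_\gamma Q_\gamma)(s)$ and $\int_0^1z^cQ_\gamma(-\log z)dz=\{(c+1)(c+1-\gamma)\}^{-1}$.

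We use two known expansions, which hold with the same Brownian motions $W_N$. Let
$$
f_N(z)=K^{-1/2}z^{-\gamma-1}W_N(z)+A_0(1/p)z^{-\gamma-\rho}/(\gamma+\rho).
$$
First, by de Haan and Ferreira (2006, Sections 3.4 and 3.6.1),
$$
\hat\gamma^{Oracle}-\gamma=\int_0^1\ell_\gamma(z)\{f_N(z)-f_N(1)\}dz+o_P(K^{-1/2}).
$$
Second, let $Y_N$ be the oracle tail empirical process. By Drees, de Haan and Li (2006), for every $v>0$ and uniformly on $(0,1]$,
$$
z^{-\gamma-1}[Y_N\{Q_\gamma(-\log z)\}-z]=f_N(z)+o_P(K^{-1/2})z^{-\gamma-1/2-v}.
$$
The last weight is integrable against $|\ell_\gamma|$ for small $v$. Hence $\hat\gamma^{Oracle}-\gamma=m^{-1}\sum_jS^{(j)}+o_P(K^{-1/2})$, and Theorem 2 applies. ∎

**Remark 5.** For this $K$, condition (A2) of Chen, Li and Zhou (2021) requires $a<\beta/(1+\beta)$, with identical machines. In the example of Remark 2, Corollary 1 extends the range from $a<1/2$ to $a<4$. For $a>2\beta$ we have $K/m\to0$, so most machines hold none of the observations that the oracle uses.

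### 4.2 Identical machines

The critical value $a_1$ also limits averaging in the homogeneous model, whatever the local estimator.

**Corollary 2.** *Assume (C2) and (C3). Suppose that the average of a local statistic $T$ has mean squared error at most $r_n^2$ whenever $F_1=\dots=F_m\in\mathcal F(\gamma)$, for all $\gamma$ near $\gamma_0$. Then $r_n=O(n^{-\lambda})$ is impossible for $\lambda>\beta b^*(\gamma_0)$.*

*Proof.* Every such $F$ satisfies $|E_FT-\gamma|\le r_n$ and $\operatorname{Var}_FT\le mr_n^2$. The average therefore has mean squared error at most $2r_n^2$ under (C1). Apply Theorem 1. ∎

## 5 Discussion

Theorem 1 identifies exponents. It does not determine logarithmic factors on the plateau or at the transition points. We have treated $\beta$ as known, and we do not know the rate beyond the plateau without (C3). Finally, the statistic in Theorem 2 splits each sample many times. It shows what is attainable asymptotically, and we make no claim about its performance in small samples.

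## Supplementary Material

### S1 The pilot fit

Suppose that $p_0$ and $\delta=(np_0)^{-1/2}$ tend to zero polynomially, and that $p_0^\beta=O(\delta)$. Put $y_0=-\log p_0$. All transmitted statistics are affine invariant. On each machine we may therefore choose coordinates in which
$$
1-F\{Q_\gamma(y)\}=p_0e^{-y}\{1+B(y_0+y)\}.\tag{S1}
$$
The pilot counts above $Q_\gamma(i\pm\delta\log^2n)$ are binomial, with means of order $\delta^{-2}/\log n$. These means lie on either side of $n'p_0e^{-i}$, at distances of order $\delta^{-1}\log n$. By Bernstein's inequality,
$$
|\tilde\gamma-\gamma|+|v_0|+|\tilde\sigma-1|\lesssim\delta,\tag{S2}
$$
except with probability $O(e^{-c\log^3n})$. By (C2), this holds on all machines with probability tending to one. In Sections S2 and S3 we condition on such pilot blocks.

### S2 Proof of Theorem 2

If $a<2\beta$, set $L=0$ and $\bar g=0$. Otherwise set $L=\lfloor\log m/(1+2\beta)\rfloor$ and $\bar g=(-\min I)_+$. In the second case, $a\bar g<\beta$ and $\bar g<1/2$. Put
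$$
p_0=pe^L,\qquad\delta=(np_0)^{-1/2},\qquad\eta=p_0^\beta,\qquad\varepsilon=\delta e^{\bar gL},\qquad M=\log\log n.
$$
In the first case $\varepsilon=(m/K)^{1/2}$. In the second, $\varepsilon=n^{(a\bar g-\beta)/(1+2\beta)+o(1)}$. Thus $\varepsilon\to0$ polynomially in both cases. Moreover,
$$
\eta=O(\delta),\qquad\eta e^{-\beta L}=p^\beta\asymp K^{-1/2},\qquad\delta e^{L/2}=(np)^{-1/2}.
$$
Fix an integer $J\ge2$ such that $\varepsilon^J\le p^\beta$ for large $n$. Below, $\ell\in\{0,\dots,L\}$ and $y\in[\ell,\ell+M]$.

**Step 1: linear coordinates for the pilot error.** Let $V$ be the three-dimensional space of pairs $t=(c,r)$, where $c\in\mathbb R$ and $r$ is a function for which $\kappa=r'+\tilde\gamma r$ is constant. Then
$$
r(\ell+s)=e^{-\tilde\gamma s}r(\ell)+\kappa Q_{-\tilde\gamma}(s).\tag{S3}
$$
By (S2) and (S3), the norms $|t|_\ell=|c|+|\kappa|+|r(\ell)|$ satisfy
$$
|t|_\ell\lesssim e^{\bar g(\ell-i)}|t|_i\qquad(0\le i\le\ell).\tag{S4}
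$$
Let $y_*=0$ if $\tilde\gamma\le0$, and $y_*=L$ otherwise. Then $\tilde\gamma s\ge0$ whenever $\ell+s$ lies between $\ell$ and $y_*$. So (S3) gives $|r|\lesssim|t|_\ell$ between $y_*$ and $y$. Consequently,
$$
\Phi_y(t)=\exp\Big\{c+\int_{y_*}^y\frac r{1+r}\Big\}
$$
is holomorphic and bounded on a complex ball $|t|_\ell\le(\log n)^{-C}$. By Cauchy's estimates,
$$
\Phi_y(t)=1+\sum_{d=1}^J\Phi_{y,d}[t,\dots,t]+\tilde O(|t|_\ell^{J+1})
$$
on half of this ball. The $d$-linear forms $\Phi_{y,d}$ have norms $\lesssim1$ with respect to $|\cdot|_\ell$, and they are computable from the pilot.

The linear term is $\Phi_{y,1}[t]=c+\int_{y_*}^yr$, so
$$
\Phi_{\ell+s,1}[t]=\phi_{\tilde\gamma}(s)\cdot\big(\Phi_{\ell,1}[t],\ r(\ell),\ \kappa\big).\tag{S5}
$$
Hence the map $\mathcal A_\ell t=(\Phi_{\ell+i,1}[t])_{i=0,1,2}$ is invertible, and $|\mathcal A_\ell^{-1}z|_\ell\lesssim|z|$.

We now identify the true value of $t$. Put $r^*=(1+\gamma u)/u'-1$. Since $u''=\tilde\gamma u'$, we have $(r^*)'+\tilde\gamma r^*=\gamma-\tilde\gamma$. By (S2) and (S3), $|r^*|\lesssim\varepsilon$ on $[0,L+M]$. Therefore $\Lambda=Q_\gamma^{-1}\circ u$ is defined there, with $\Lambda'=1/(1+r^*)$ and $|\Lambda(y)-y|\lesssim\varepsilon$.

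Let $t^*=(y_*-\Lambda(y_*),r^*)$. Then $\Phi_y(t^*)=e^{y-\Lambda(y)}$ and $|t^*|_0\lesssim\delta$. When $\tilde\gamma>0$, the last bound uses $|r^*|\lesssim\delta$ on $[0,L]$.

Let $\hat q(y)$ be $p_0^{-1}e^y$ times the fraction of a fresh block that exceeds $u(y)$. By (S1),
$$
E\hat q(y)=\Phi_y(t^*)\{1+B(y_0+\Lambda(y))\}.
$$
Therefore
$$
E\hat q(y)-1=\sum_{d=1}^J\Phi_{y,d}[t^*,\dots,t^*]+B(y_0+\Lambda(y))+\tilde O(\varepsilon\eta e^{-\beta\ell}).\tag{S6}
$$
The binomial variance and $\bar g\le1/2$ also give $\|\hat q(y)-1\|_2\lesssim\delta e^{\ell/2}$.

**Step 2: estimating products.** Call random vectors $\Theta_0,\dots,\Theta_L\in V$ a *sequence of order $k$* if, for all $\ell$,
$$
\big\||\Theta_\ell|_\ell\big\|_2\lesssim\delta e^{\ell/2},\qquad|E\Theta_\ell-t^*|_\ell\lesssim\eta e^{-\beta\ell}+\varepsilon^k\delta e^{\bar g\ell}.
$$
Take independent copies $\Theta^1,\dots,\Theta^J$ of such a sequence. Put $\nabla_i^s=\Theta_i^s-\Theta_{i-1}^s$, with $\Theta^s_{-1}=0$. For $2\le d\le J$, define
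$$
U_{\ell,d}(y)=\sum_{i_1+\dots+i_d\le\ell}\Phi_{y,d}[\nabla^1_{i_1},\dots,\nabla^d_{i_d}].
$$
We claim that
$$
\begin{aligned}
\|U_{\ell,d}(y)\|_2&\lesssim\varepsilon\delta e^{\ell/2},\\
|EU_{\ell,d}(y)-\Phi_{y,d}[t^*,\dots,t^*]|&\lesssim\varepsilon\eta e^{-\beta\ell}+\varepsilon^{k+1}\delta e^{\bar g\ell}.
\end{aligned}\tag{S7}
$$
All sums involved have $\tilde O(1)$ terms. By (S4) and independence, each term of $U_{\ell,d}$ has $L^2$ norm
$$
\lesssim(\delta e^{\bar g\ell})^de^{(1/2-\bar g)\sum i_s}\le\varepsilon^{d-1}\delta e^{\ell/2}.
$$
This proves the first bound.

For the second, write $E\Theta_i=t^*+e_i+f_i$, where $|e_i|_i\lesssim\eta e^{-\beta i}$ and $|f_i|_i\lesssim\varepsilon^k\delta e^{\bar gi}$. For $i\le\ell$, all three vectors have $|\cdot|_\ell$-norm $\lesssim\varepsilon$. By independence and multilinearity, discarding the $f_i$ changes $EU_{\ell,d}$ by $\tilde O(\varepsilon^{k+1}\delta e^{\bar g\ell})$.

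The remaining increments are $z_0=t^*+e_0$ and $z_i=e_i-e_{i-1}$ for $1\le i\le\ell$. Together with $z_{\ell+1}=-e_\ell$, they sum to $t^*$. They satisfy
$$
|z_0|_\ell\lesssim\delta e^{\bar g\ell},\qquad|z_i|_\ell\lesssim\eta e^{\bar g\ell-(\beta+\bar g)i}\quad(i\ge1).
$$
Expand $\Phi_{y,d}[t^*,\dots,t^*]$ in these increments. Each term omitted from $U_{\ell,d}$ has $\sum i_s>\ell$, so at least one of its indices is positive. It is therefore
$$
\lesssim\eta\delta^{d-1}e^{d\bar g\ell-(\beta+\bar g)\ell}\le\varepsilon^{d-1}\eta e^{-\beta\ell}.
$$
This proves (S7).

**Step 3: raising the order.** Define $D_\ell(y)=\hat q(y)-1-\sum_{d=2}^JU_{\ell,d}(y)$. By (S6) and (S7),
$$
ED_\ell(y)=\Phi_{y,1}[t^*]+B(y_0+\Lambda(y))+\tilde O(\varepsilon\eta e^{-\beta\ell}+\varepsilon^{k+1}\delta e^{\bar g\ell}),\tag{S8}
$$
and $\|D_\ell(y)\|_2\lesssim\delta e^{\ell/2}$. Thus the vectors $\mathcal A_\ell^{-1}(D_\ell(\ell+i))_{i=0,1,2}$ form a sequence of order $k+1$.

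The zero sequence has order $0$. Iterating, with disjoint blocks for the independent copies, gives a sequence of order $J$. The number of blocks needed depends only on $J$, so they are available for large $n$.

**Step 4: the statistic.** Form $D_L$ from sequences of order $J$, now computing $\hat q$ from all $n-n'$ observations outside the pilot block. This is allowed because Step 3 did not use independence between $\hat q$ and the $U_{\ell,d}$.

Let $\tilde w$ be the restriction of $w_{\tilde\gamma}$ to $[0,M]$, plus the measure on $\{0,1,2\}$ that restores $\int\phi_{\tilde\gamma}d\tilde w=(0,0,1)$. Admissibility and compactness give $\|\tilde w-w_\gamma\|\to0$ uniformly. Define
$$
T=\tilde\gamma+\int D_L(L+s)\,\tilde w(ds).
$$
By (S5), $\int\Phi_{L+s,1}[t^*]\,\tilde w(ds)=\gamma-\tilde\gamma$. Let $S'$ be $S^{(j)}$ computed without the pilot block. By (S8) and (3),
$$
ET-\gamma=\int B(y_0+L+s)\,w_\gamma(ds)+o(p^\beta)=ES'+o(p^\beta).
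$$

Next we bound the standard deviation of $T-S'$. It has three contributions.

- By (S7), the terms $U_{L,d}$ contribute $\tilde O\{\varepsilon(np)^{-1/2}\}$.
- For $s\le M$, the probability between the thresholds $u(L+s)$ and $Q_\gamma(L+s)$ is uniformly $o(pe^{-s})$. By Minkowski's inequality, exchanging them contributes $o\{(np)^{-1/2}\}$.
- Exchanging $\tilde w$ for $w_\gamma$ contributes $O\{\|\tilde w-w_\gamma\|(np)^{-1/2}\}$.

Hence the average of $T-\gamma-S'$ over the machines has conditional mean $o(K^{-1/2})$ and conditional variance $o(1/K)$.

Unconditionally, $S^{(j)}-S'$ is centred, with variance $O\{1/(np\log n)\}$. Finally, $ES^{(j)}=O(p^\beta)$ and $\operatorname{Var}S^{(j)}=O\{1/(np)\}$. Both assertions follow. ∎

### S3 Proof of Theorem 3

Put $\alpha=1/g$ and $p=n^{-b}$, and restrict $\gamma$ to a compact neighbourhood of $\gamma_0$ on which $b'<b_1<b$ and $a>a_2$. On one machine, use the coordinate $Y=(\mu+\alpha\sigma-X)/(\alpha\sigma)$. By (1), its distribution function near zero is
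$$
G(y)=y^\alpha+G_1(y),\qquad|G_1^{(r)}(y)|\le Cy^{\alpha(1+\beta)-r}\quad(r\le R).
$$
In these units, (S2) gives $h\sim p^g$ and $W\sim n^{-gb'}$.

The estimated endpoint $\tilde y$ satisfies $|\tilde y|\le W/2$, for the following reasons. If $b'\ge1$, then $g<1/2$, and (S2) gives $|\tilde y|\lesssim p_0^{g+\beta}=n^{-gb_1}$. If $b'<1$, the bound fails with probability at most $\exp(-cn'n^{-b'})$. We also condition on this bound holding for all machines.

Let $\omega_W(y)=\omega\{(\tilde y-y)/W\}$ and $\varphi(\xi)=\int e^{i\xi y}\omega_W(y)\,dG(y)$. We claim that, for $|\xi|\asymp1/h$,
$$
|\varphi(\xi)|=\Gamma(\alpha+1)|\xi|^{-\alpha}\{1+O(p^\beta)\}.\tag{S9}
$$
The Abel-regularized Fourier transform of $\alpha y_+^{\alpha-1}$ is $\Gamma(\alpha+1)(-i\xi)^{-\alpha}$. Multiplication by $\omega_W$ changes it by $O\{|\xi|^{-\alpha}(W|\xi|)^{\alpha-r}\}$ for every integer $r>\alpha$, as $r$ integrations by parts show. This is negligible because $W/h$ grows polynomially.

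Split $\omega_WG_1'$ by a smooth cutoff at scale $h$. The part near zero has integral norm $O(h^{\alpha(1+\beta)})$. After $R-1$ integrations by parts, the other part contributes at most
$$
Ch^{R-1}\int_h^\infty y^{\alpha(1+\beta)-R}dy=O(h^{\alpha(1+\beta)}).
$$
The integral converges by (C3), since $\alpha\beta\le a_1<a$. This proves (S9).

It follows that
$$
EZ(t)=\int|\varphi\{\xi/(th)\}|^2\hat{\mathcal K}(\xi)d\xi=c_\alpha(th)^{2\alpha}\{1+O(p^\beta)\},\tag{S10}
$$
where $c_\alpha>0$ is the same on every machine.

Now $Z(t)$ is a two-sample U-statistic. By (S9), the conditional mean of its kernel given one argument is $O(h^\alpha)$, and it vanishes outside $[0,3W]$. To bound the second moment of the kernel, partition $[0,3W]$ into intervals of length $h$. The rapid decay of $\mathcal K$ gives the bound
$$
Ch^{2\alpha}\sum_{0\le i\le3W/h}(1+i)^{2\alpha-2}\lesssim h^{2\alpha}(W/h)^{(2\alpha-1)_+}.
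$$
By Hoeffding's decomposition and $b_1\ge1$,
$$
\frac{\operatorname{Var}Z(t)}{\{EZ(t)\}^2}\lesssim\frac{(W/h)^{(2\alpha-1)_+}+nW^\alpha}{(np)^2}\lesssim n^{\mathcal E(b)-2\beta b+2(b_1-b')},
$$
where
$$
\begin{aligned}
\mathcal E(b)&=2\beta b+2(b-1)+(2-g)_+(b-b_1)\\
&=a_2+\{2+2\beta+(2-g)_+\}(b-b_1).
\end{aligned}\tag{S11}
$$
At $\gamma_0$ we have $\mathcal E(b)<a$. So $\mathcal E(b)+2(b_1-b')<a$ when $b'$ is close to $b_1(\gamma_0)$ and $\gamma$ is close to $\gamma_0$. Both sums in $\hat\gamma^P$ then have relative standard deviation $o(p^\beta)$. By (S10), their ratio is $e^{2\alpha}\{1+O_P(p^\beta)\}$. ∎

### S4 Proof of Proposition 1

We work with $Y=-X$. Put $\alpha=1/g$ and
$$
p=n^{-b},\quad p_0=n^{-1/(1+2\beta)},\quad h=p^g,\quad W=n^{-gb'},\quad H=p_0^g,
$$
$$
\epsilon=p^\beta/\log n,\qquad\zeta=h/W,\qquad\nu=h^{2\alpha-1}W^{1-\alpha}.
$$
Since $b'>b_1\ge\max\{1,(1+\beta/g)/(1+2\beta)\}$, the quantities
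$$
\zeta,\qquad nW^\alpha,\qquad nH^\alpha(W/H)^2=\{W/(Hp_0^\beta)\}^2,\qquad n\nu=nW^\alpha\zeta^{2\alpha-1}\tag{S12}
$$
all tend to zero polynomially. For the last one, when $\alpha\le1/2$, we use that $b'$ is close to $b$. Fix an integer $J\ge\max(\alpha,2)$ with $\zeta^J\le n\nu$.

**Step 1: the distributions.** Let $\chi$ be smooth and nonincreasing, equal to one on $(-\infty,1/2]$ and to zero on $[1,\infty)$. For $|\tau|\le W\log^3n$, let $f_\tau$ be the density of the distribution function
$$
\{y-\tau\chi(y/H)\}_+^\alpha,\qquad y\le1.
$$
Write $x=y-\tau$. Then $f_\tau=\alpha x_+^{\alpha-1}$ for $y\le H/2$, and $f_\tau$ does not depend on $\tau$ for $y\ge H$. Define
$$
\psi_c(s)=\frac{\Gamma(c+1)}{\Gamma(c+J)}\chi(s)s_+^{c+J-1},\qquad\psi=\psi_{\alpha+\epsilon}-\psi_\alpha,
$$
$$
\Delta_\tau^\circ(y)=h^{\alpha-1}\psi(x/h),\qquad\Delta_\tau=(h\partial_y)^J\Delta_\tau^\circ=(-h\partial_\tau)^J\Delta_\tau^\circ.
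$$
The function $\psi^{(J-1)}$ is absolutely continuous. For $r\le J$ and $0<s\le1$,
$$
|\psi^{(r)}(s)|\le C\epsilon s^{\alpha+J-1-r}(1+|\log s|).
$$
Thus $\Delta_\tau$ is supported on $[\tau,\tau+h]$ and integrates to zero. Also
$$
\|\Delta_\tau\|_1+h\|\Delta^\circ_\tau\|_\infty=O(\epsilon p),\qquad\int\Delta_\tau^2/f_\tau=O(\epsilon^2p).\tag{S13}
$$
For $0<x\le h/2$ we have $f_\tau+\Delta_\tau=(1+\epsilon/\alpha)(x/h)^\epsilon f_\tau$. Elsewhere $|\Delta_\tau|\le C\epsilon f_\tau$. So $f_\tau+\Delta_\tau$ is a density.

Put $z=p(x/h)^{\alpha+\epsilon}$. For $z\le1/e$, the distribution function of $f_\tau+\Delta_\tau$, divided by $z$, equals
$$
(x/h)^{-\epsilon}\,\{1+(x/h)^{-\alpha}\psi^{(J-1)}(x/h)\}\,[1+\tau\{1-\chi(y/H)\}/x]^\alpha.
$$
This is one for $x\le h/2$. For $x\ge h/2$, its difference from one and its derivatives $(x\partial_x)^r$, $1\le r\le R$, are
$$
O\big[\epsilon\{1+|\log(x/h)|\}+(|\tau|/H)1\{y\ge H/2\}\big]=o(z^\beta).
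$$
Hence, for large $n$, $f_\tau+\Delta_\tau$ defines a member of $\mathcal F(\gamma_n)$, where $\gamma_n=-1/(\alpha+\epsilon)$. Taking $\epsilon=0$ shows that $f_\tau$ defines a member of $\mathcal F(\gamma)$.

**Step 2: the prior.** For $0\le k\le k_n=\lceil\log^2n\rceil$, let $\pi_k$ be a fixed smooth bump density rescaled to $[-2kW,-2kW+W]$. Take probability weights $\theta_k\propto2^{-k}$. For $i=0,1$, put
$$
P_{i,k}=\int(f_\tau+i\Delta_\tau)^{\otimes n}\pi_k(\tau)d\tau,\qquad P_i=\sum_k\theta_kP_{i,k}.
$$
Write $\|D\|_P^2=\int D^2/P$, which is jointly convex in $(D,P)$. We must show that
$$
\|P_1-P_0\|_{P_0}^2\lesssim\Xi:=\epsilon^2(n\nu)^2\zeta=\epsilon^2(np)^2\zeta^{2\alpha-1}.
$$
We have $P_0\ge\theta_kP_{0,k}$, $P_0\ge\theta_{k+1}P_{0,k+1}$ and $\sum_k\theta_k^{1/2}=O(1)$. By (S13), the term $k=k_n$ contributes $O(\theta_{k_n}^{1/2})$ to the norm, which is smaller than any power of $n$. It therefore suffices to decompose, for each $k<k_n$,
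$$
P_{1,k}-P_{0,k}=D'+D'',\qquad\|D'\|^2_{P_{0,k+1}}+\|D''\|^2_{P_{0,k}}\lesssim\Xi.
$$

Let $\tilde f_\tau=f_\tau\{1-\chi(x/(4h))\}$, which vanishes for $x\le2h$. For a family $u_\tau$ to be chosen, put
$$
M_\tau=\sum_{i=1}^n\Delta_\tau(y_i)\prod_{l\ne i}u_\tau(y_l),\qquad\bar M=\int M_\tau\pi_k(\tau)d\tau.
$$

*If $\alpha>1/2$*, take $u_\tau=f_\tau+s\Delta_\tau$ with $s\in[0,1]$. Then $P_{1,k}-P_{0,k}=\int_0^1\bar M\,ds$, and we set $D''=0$.

*If $\alpha\le1/2$*, take $u_\tau=\tilde f_\tau$ and $D'=\bar M$. Then $D''$ is the $\pi_k$-mixture of $(f_\tau+\Delta_\tau)^{\otimes n}-f_\tau^{\otimes n}-M_\tau$. We bound this expression in $\|\cdot\|_{f_\tau^{\otimes n}}$. Its terms with at least two factors $\Delta_\tau$ are orthogonal, with total squared norm $O\{(np\epsilon^2)^2\}$. The remaining $n$ terms are
$$
\Delta_\tau(y_i)\Big\{\prod_{l\ne i}f_\tau(y_l)-\prod_{l\ne i}\tilde f_\tau(y_l)\Big\}.
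$$
They are mutually orthogonal, because $\int\Delta_\tau=0$ and $\Delta_\tau\tilde f_\tau=0$. Each has squared norm $O(\epsilon^2p\cdot np)$. By convexity, $\|D''\|^2_{P_{0,k}}=O\{\epsilon^2(np)^2\}=O(\Xi)$.

In both cases, convexity leaves one bound to prove:
$$
\|\bar M\|^2_{f_*^{\otimes n}}\lesssim\Xi\quad\text{for }f_*=f_{\tau_0},\text{ uniformly in }\tau_0\in\operatorname{supp}\pi_{k+1}.\tag{S14}
$$

**Step 3: inner products.** Let $\tau,\tau'\in\operatorname{supp}\pi_k$. Since $W\le\tau-\tau_0\le3W$,
$$
f_*\asymp W^{\alpha-1}\quad(0\le x\le W),\qquad|f_\tau/f_*-1|\le C(W/x)1\{y\le H\}\quad(x\ge W/4).\tag{S15}
$$
Write $\langle u,v\rangle=\int uv/f_*$, $\Sigma=\langle u_\tau,u_{\tau'}\rangle$ and $\tilde\Sigma=\langle\tilde f_\tau,u_{\tau'}\rangle$. By Fubini's theorem, the left side of (S14) is
$$
\iint\Big\{n\langle\Delta_\tau,\Delta_{\tau'}\rangle\Sigma^{n-1}+n(n-1)\langle\Delta_\tau,u_{\tau'}\rangle\langle u_\tau,\Delta_{\tau'}\rangle\Sigma^{n-2}\Big\}\pi_k(\tau)\pi_k(\tau')\,d\tau\,d\tau'.\tag{S16}
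$$
We need three estimates.

*(i) $0\le\tilde\Sigma\le\Sigma\le1+o(1/n)$.*

The region $x\le W$ contributes $\tilde O(\nu+W^\alpha)$ to $\langle u_\tau,u_\tau\rangle$. On $x>W$, write $f_\tau^2/f_*=2f_\tau-f_*+(f_\tau-f_*)^2/f_*$. By (S15), this region contributes at most $1+\tilde O\{W^\alpha+H^\alpha(W/H)^2\}$. Now use (S12), the Cauchy–Schwarz inequality and $0\le\tilde f_\tau\le u_\tau$.

*(ii) $|\langle\Delta_\tau,u_{\tau'}\rangle|\le C\epsilon\nu(1+|\tau-\tau'|/h)^{-1}$.*

First let $|\tau-\tau'|\le4h$. If $\alpha>1/2$, use Cauchy–Schwarz on $[\tau,\tau+h]$ and $\langle\Delta_\tau,\Delta_\tau\rangle=O(\epsilon^2\nu)$. If $\alpha\le1/2$, use (S13) and $u_{\tau'}\le Ch^{\alpha-1}$.

For $\tau'>\tau+4h$, the supports are disjoint. For $\tau'<\tau-4h$, integrate by parts $J$ times in $y$. This gives the bound $C\epsilon\nu\{(\tau-\tau')/h\}^{\alpha-1-J}$, and $J\ge\alpha$.

*(iii) If $|\tau-\tau'|\le h$ and $1\le r\le J$, then $n|(h\partial_\tau)^r\tilde\Sigma|\lesssim n\nu+\zeta^r$.*

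Split $\tilde f_\tau$ into $\tilde f_\tau\chi(x/W)$ and the rest. The $r$th $\tau$-derivative of either part is $O(x^{\alpha-1-r})$, and it vanishes for $y>H$. On the support of the first part, $u_{\tau'}\le Cx^{\alpha-1}$. Its contribution to $(h\partial_\tau)^r\tilde\Sigma$ is therefore at most
$$
Ch^rW^{1-\alpha}\int_h^Wx^{2\alpha-2-r}dx\lesssim\nu+\zeta^rW^\alpha.
$$
The mass of the second part does not depend on $\tau$, so we may replace $u_{\tau'}/f_*$ by $u_{\tau'}/f_*-1$. By (S15), its contribution is at most
$$
Ch^rW\int_{W/2}^{2H}x^{\alpha-2-r}dx\lesssim\zeta^r\{W^\alpha+H^\alpha(W/H)^{r+1}\}.
$$
Together with (S12), this proves (iii).

**Step 4: conclusion.** By (i), (ii) and $\pi_k\le C/W$, the second term of (S16) is $O(n^2\epsilon^2\nu^2\zeta)=O(\Xi)$.

The first term is supported on $|\tau-\tau'|\le h$. If $\alpha\le1/2$, then $\Sigma=\tilde\Sigma$. If $\alpha>1/2$, then on this set $\Sigma-\tilde\Sigma=O(\nu)$ and $\langle\Delta_\tau,\Delta_{\tau'}\rangle=O(\epsilon^2\nu)$. In either case, replacing $\Sigma^{n-1}$ by $\tilde\Sigma^{n-1}$ costs $O(\Xi)$.

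Now integrate by parts $J$ times in $\tau$, at fixed $y$ and $\tau'$. The first term becomes
$$
n\iint\langle\Delta^\circ_\tau,\Delta_{\tau'}\rangle\,(h\partial_\tau)^J\{\tilde\Sigma^{n-1}\pi_k(\tau)\}\,\pi_k(\tau')\,d\tau\,d\tau'.
$$
By (S13), the inner product is $O(\epsilon^2\nu)$, and it vanishes unless $|\tau-\tau'|\le h$. We also have $|(h\partial_\tau)^r\pi_k|\le C\zeta^r/W$. So (i), (iii) and the chain rule bound the derivative by $\tilde O\{(n\nu+\zeta^J)/W\}$. The whole term is
$$
\lesssim n\epsilon^2\nu\,(n\nu+\zeta^J)\,\zeta\le2\Xi.
$$
This proves (S14). Since $\zeta^{2\alpha-1}=n^{-(2-g)(b-b')}$, the proposition follows. ∎

### S5 Proof of Theorem 1

*Upper bounds.* Theorem 2 covers $a<a_1$. For $a_1\le a\le a_2$, apply it to $\lfloor n^{a'}\rfloor$ of the machines and let $a'\uparrow a_1$. For $a>a_2$, apply Theorem 3 and let $b\uparrow b^*$.

*Lower bound for $a\le a_1$.* For $\gamma<0$, use Step 1 of Section S4 with $\tau=0$ and $p=N^{-1/(1+2\beta)}$. When $\tau=0$, that step does not need (S12). By (S13), the two laws of the full sample have chi-square divergence $O(Np\epsilon^2)\to0$. Their indices differ by order $N^{-\beta/(1+2\beta)}/\log n$. So no exponent above $\beta(1+a)/(1+2\beta)$ is attainable.

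For $\gamma>0$, use the same laws of $Y$ with $\alpha=1/\gamma$, $h=p^{1/\alpha}$ and $X=1/Y$. The function $B$ in (1) is unchanged. The case $\gamma=0$ follows because every neighbourhood of zero contains positive indices.

*Lower bound for $a>a_1$.* Let $b>b^*$. Then $b>b_1$, and $\mathcal E(b)>a$ by (S11). In Proposition 1, take $b'$ close to $b_1$ if $g<2$, and close to $b$ otherwise. This gives $m\chi^2(P_1,P_0)\to0$.

Draw the $F_j$ independently from the corresponding prior. The laws $P_0^{\otimes m}$ and $P_1^{\otimes m}$ then have total variation distance tending to zero. Hence every estimator errs by at least $|\gamma_n-\gamma|/2$, with probability at least $1/2-o(1)$, for some configuration allowed by (C1). Letting $b\downarrow b^*$ completes the proof. ∎
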